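# A Forward Stable Algorithm for the Matrix Exponential from Backward Stable Schur Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the matrix exponential, including those for block triangular matrices, are usually judged by comparing their errors in experiments with the condition number times the unit roundoff $u$. Such a bound has been proved only for special classes of matrices. We give an algorithm that needs no assumption on the structure, spectrum, or nonnormality of the matrix and uses no extra precision. We assume floating point arithmetic without overflow or underflow, and backward stable routines for the Schur and generalized Schur forms. For a fixed polynomial $p$ and every $A\in\mathbb C^{n\times n}$ with $p(n)u\max(1,\|A\|)\le1$, the error in the computed $e^A$ is at most the largest change in $e^A$ caused by a perturbation of norm $p(n)u\max(1,\|A\|)$. The analogous bound holds for $e^Ab$. It also holds for the off-diagonal block of a block triangular exponential when the coupling block is given as a rank-one product; for a general coupling block we prove a weaker, columnwise bound. Each entry is computed as a Cauchy integral of a rational function in factored form, along a contour on which cancellation is controlled by the sensitivity of the problem. Computing $e^A$ takes $O(n^2)$ Schur-type decompositions and $O(n^5\log^2(1/u))$ further flops, so the contribution is theoretical.

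## 1. Introduction

The matrix exponential is used throughout the numerical solution of differential equations and in control theory. Moler and Van Loan [15] assessed the methods for computing it by whether they lose more accuracy than the sensitivity of the problem requires, and found none completely satisfactory. The truncation error of the scaling and squaring method is now well understood [2], [12]. Its rounding errors have been bounded by the condition number only for special classes, such as normal matrices. To our knowledge, no working precision algorithm has been proved to satisfy such a bound for general matrices.

The position is the same for block triangular matrices. For $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{d\times d}$, and $E\in\mathbb C^{n\times d}$, Al-Mohy [1] studies the $(1,2)$ block of $\exp\left[\begin{smallmatrix}A&E\\0&B\end{smallmatrix}\right]$, namely

$$
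\mathcal D_{\exp}(A,B,E)=\frac1{2\pi\mathrm i}\oint e^z(zI-A)^{-1}E(zI-B)^{-1}\,dz. \tag{1.1}
$$

He derives a scaling and squaring algorithm for it, bounds the backward error in exact arithmetic, and tests forward stability experimentally. In that work the Cauchy integral serves as a definition. We show that it can be turned into an algorithm whose stability can be proved.

The paper is organized as follows. The rest of this section defines forward stability and states the main theorem. Section 2 gives an evaluation scheme for a scalar Cauchy integral. Section 3 contains the backward error analysis of the reduction from matrices to scalars. Section 4 presents the algorithm, proves the main theorem, and reviews existing algorithms. Section 5 lists open questions.

All norms are 2-norms, and $\langle A\rangle=\max(1,\|A\|)$. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for an absolute constant $C$.

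**Definition 1.1.** For $\epsilon>0$, let

$$
\begin{aligned}
\omega(A;\epsilon)&=\max\|e^{A+\Delta A}-e^A\|,\\
\omega(A,b;\epsilon)&=\max\|e^{A+\Delta A}(b+\Delta b)-e^Ab\|,\\
\omega(A,B,E;\epsilon)&=\max\|\mathcal D_{\exp}(A+\Delta A,B+\Delta B,E+\Delta E)-\mathcal D_{\exp}(A,B,E)\|,
\end{aligned}
$$

where the maxima are over $\|\Delta A\|\le\epsilon\langle A\rangle$, $\|\Delta B\|\le\epsilon\langle B\rangle$, $\|\Delta b\|\le\epsilon\|b\|$, and $\|\Delta E\|\le\epsilon\|E\|$. An algorithm is *forward stable* if its error is at most the corresponding $\omega$, with $\epsilon/u$ bounded by a polynomial in the dimensions.

A forward stable algorithm therefore satisfies the error bound of a backward stable one. We use $\langle A\rangle$ in place of $\|A\|$ because, for very small $A$, merely rounding $e^A$ produces an error of order $u$.

**Lemma 1.2.** *Let $\omega(\epsilon)$ be any of these three quantities, and let $F$ be the corresponding unperturbed matrix or vector. Then*

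1. *$t\,\omega(\epsilon)\le\omega(t\epsilon)$ for $t\ge1$;*
2. *$\epsilon\|F\|\le\omega(\epsilon)$.*

*Proof.* Multiply a perturbation that attains $\omega(\epsilon)$ by $\zeta\in\mathbb C$. The change in $F$ is analytic in $\zeta$, vanishes at $0$, and has norm at most $\omega(t\epsilon)$ for $|\zeta|\le t$. The Schwarz lemma gives the first point. For the second, take $\Delta A=\epsilon I$, $\Delta b=\epsilon b$, or $\Delta E=\epsilon E$, respectively. ∎

We make two assumptions throughout.

**(A1)** The arithmetic is correctly rounded binary floating point arithmetic with unit roundoff $u$, without overflow or underflow. The data are floating point numbers. Complex arithmetic operations and the scalar exponential have relative errors $O(u)$.

**(A2)** For $M_0,M_1\in\mathbb C^{k\times k}$ we can compute upper triangular $T_0,T_1$ such that

$$
U^*(M_j+\Delta M_j)V=T_j,\qquad\|\Delta M_j\|\le c(k)u\|M_j\|,\qquad j=0,1,
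$$

for some unitary $U,V$, together with approximations to $U$ and $V$ that have errors at most $c(k)u$. Here $c$ is a polynomial. We can likewise compute a Schur form $U^*(M_0+\Delta M_0)U=T_0$.

Assumption (A2) is the usual starting point for Schur-based methods. The QR and QZ algorithms satisfy it whenever they converge in polynomially many iterations [9, Ch. 7], [14].

**Theorem 1.3.** *Under (A1) and (A2) there is a polynomial $p$ for which Algorithm 4.1 has the following properties.*

1. *Let $\epsilon=p(n)u$ and $\epsilon\langle A\rangle\le1$. The computed approximations $\widehat X$ to $e^A$ and $\widehat x$ to $e^Ab$ satisfy*

$$
\|\widehat X-e^A\|\le\omega(A;\epsilon),\qquad\|\widehat x-e^Ab\|\le\omega(A,b;\epsilon). \tag{1.2}
$$

2. *Let $\epsilon=p(n+d)u$ and $\epsilon\max(\langle A\rangle,\langle B\rangle)\le1$. If $E=bc^T$ is given in factored form, the computed approximation $\widehat D$ satisfies*

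$$
\|\widehat D-\mathcal D_{\exp}(A,B,E)\|\le\omega(A,B,E;\epsilon). \tag{1.3}
$$

*For general $E$, (1.3) holds with the right-hand side replaced by $\max_l\omega(A,B,Ee_le_l^T;\epsilon)$.*

*Computing $\widehat x$ takes one Schur form, $n$ generalized Schur forms of order $n-1$, and $O(n^4\log^2(1/u))$ further flops. Computing $\widehat X$ costs at most $n$ times as much.*

No higher order terms are neglected in these bounds. Let $L(A)$ be the Fréchet derivative of the exponential at $A$, and let $\operatorname{cond}(A)=\|L(A)\|\,\|A\|/\|e^A\|$. For fixed $A$ with $\|A\|\ge1$, (1.2) gives the familiar form

$$
\frac{\|\widehat X-e^A\|}{\|e^A\|}\le p(n)\operatorname{cond}(A)\,u+O(u^2).
$$

Since $\operatorname{cond}(A)\ge\|A\|$, the hypothesis $\epsilon\langle A\rangle\le1$ excludes only cases in which the leading term already exceeds $1$. The bound for general $E$ is weaker than forward stability, because it ignores cancellation between the contributions of different columns. Like (1.3), it involves no perturbation of the zero block and is invariant under scaling of $E$.

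The algorithm writes each entry of the result as $\frac1{2\pi\mathrm i}\oint e^zm(z)\,dz$, where the rational function $m$ is represented by its zeros and poles. Two difficulties arise. First, the integral can suffer severe cancellation. We show that a contour can always be found on which the cancellation is bounded by the sensitivity of the integral to the zeros and poles (Theorem 2.7). Second, the zeros and the poles come from different eigenvalue computations, so they belong to different perturbations of $A$. We show that this inconsistency is harmless (Theorem 3.2).

## 2. Evaluation scheme for the scalar Cauchy integral

In this section

$$
m(z)=\kappa\prod_{j=1}^N(z-z_j)^{\mu_j},\qquad\phi(z)=e^zm(z),\qquad J(m)=\frac1{2\pi\mathrm i}\oint\phi(z)\,dz. \tag{2.1}
$$

Here $\kappa\ne0$ and $n\le N<2n$. The first $n$ points are poles ($\mu_j=-1$) and the others are zeros ($\mu_j=1$). The integral is over a large circle, so $J$ is an entire function of $z_1,\dots,z_N$. Put

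$$
s=\max_j\left|\frac{\partial J}{\partial z_j}\right|,\qquad\rho(z)=\sum_{j=1}^N\frac1{|z-z_j|}.
$$

Our aim is to compute $J$ with an error of at most a polynomial multiple of $us$.

### 2.1. An identity for the sensitivities

Suppose that the $z_j$ are distinct. Let $r$ be the sum of the principal parts of $\phi$ at its poles, and define

$$
g=1-r/\phi.
$$

The function $g$ vanishes at every pole and tends to $1$ as $z\to+\infty$. The next lemma says that $g$ is almost constant wherever $|\phi|$ is much larger than $s$. This will force the poles to be surrounded by a region in which $|\phi|$ is moderate.

**Lemma 2.1.** *We have*

$$
\phi(z)g'(z)=\sum_{j=1}^N\frac{\partial J/\partial z_j}{z-z_j},\qquad\text{and hence}\qquad|g'|\le\frac{s\rho}{|\phi|}. \tag{2.2}
$$

*Moreover, there is a function $\rho_*\ge\rho$, which is a sum of fewer than $3n$ terms of the form $|z-\xi|^{-1}$, such that*

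$$
|r(z)|\le s\quad\text{whenever}\quad\rho_*(z)\le1/2. \tag{2.3}
$$

*Proof.* The function $h=\phi-r$ is entire, and the residue theorem gives

$$
h(z)=\frac1{2\pi\mathrm i}\oint\frac{\phi(w)}{w-z}\,dw
$$

for a circle enclosing $z$ and the poles. Differentiating (2.1) under the integral sign shows that $\partial J/\partial z_j=-\mu_jh(z_j)$. Since $g=h/\phi=1-r/\phi$,

$$
\phi g'=h'-h\frac{\phi'}{\phi}=r\frac{\phi'}{\phi}-r',\qquad\frac{\phi'}{\phi}=1+\sum_{j=1}^N\frac{\mu_j}{z-z_j}.
$$

The expression in $r$ shows that $\phi g'$ is rational and vanishes at infinity. The expression in $h$ shows that its only possible poles are simple poles at the $z_j$, with residues $-\mu_jh(z_j)$. This proves (2.2).

Write $r=q/\prod_{j\le n}(z-z_j)$. The polynomial $q$ is nonzero and has degree less than $n$. Let $\xi_k$ be its zeros, counted with multiplicity, and put $\rho_*=\rho+\sum_k|z-\xi_k|^{-1}$. Then

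$$
\phi g'=r\left(1+\sum_{j>n}\frac1{z-z_j}-\sum_k\frac1{z-\xi_k}\right).
$$

Where $\rho_*\le1/2$, the factor in parentheses has modulus at least $1/2$. Hence $|r|\le2s\rho\le s$ there. ∎

The functions $g$, $r$, and $\rho_*$ and the number $s$ are used only in the analysis. The algorithm computes none of them.

**Lemma 2.2.** *Let $\psi(z)=\sum_{k=1}^M|z-\xi_k|^{-1}$. Then $1/\psi$ is Lipschitz with constant $1$, and the set $\{\psi>t\}$ has area at most $4\pi M^2/t^2$.*

*Proof.* We have $|w-\xi_k|\le|z-\xi_k|\,(1+|w-z|\psi(z))$ for every $k$. Taking reciprocals and summing gives $1/\psi(w)\le1/\psi(z)+|w-z|$.

The set $\{\psi>t\}$ is bounded; let $\alpha$ be its area. Among sets of area $\alpha$, the integral of $|z-\xi|^{-1}$ is largest for the disc centered at $\xi$, where it equals $2\sqrt{\pi\alpha}$. Thus $t\alpha\le2M\sqrt{\pi\alpha}$. ∎

### 2.2. The mesh

A *dyadic square* is a closed axis-parallel square whose side $\ell$ is an integer power of $2$ and whose corners lie in $\ell\mathbb Z+\mathrm i\ell\mathbb Z$. Two dyadic squares are either nested or have disjoint interiors, and a dyadic square is determined by its center. We write $\ell_Q$, $c_Q$, and $v_Q$ for the side, center, and lower left corner of $Q$. Below, $c_0$ is a sufficiently small absolute constant.

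**Definition 2.3.** The function $m$ is *gridded* if $\kappa$ is a floating point number and each $z_j$ is the center of a dyadic square $P_j$ whose side $\ell_j$ satisfies

$$
2^{14}u(1+|z_j|)\le\ell_j\le2^{17}u(1+|z_j|),\qquad|z_j-z_k|\ge4n\ell_j\quad(k\ne j). \tag{2.4}
$$

**Lemma 2.4.** *If $n^2u\le c_0$, then any floating point numbers $z_1,\dots,z_N$, not necessarily distinct, can be made to satisfy Definition 2.3 in $O(n^3)$ operations. Each $z_j$ is moved by $O(n^2u(1+|z_j|))$.*

*Proof.* Treat the points in turn. For the current point $z$, choose a power of two $\ell$ between $2\cdot2^{14}u(1+|z|)$ and $5\cdot2^{14}u(1+|z|)$. Let $c$ be the center of a dyadic square of side $\ell$ containing $z$, and consider the candidates

$$
c+128nk\ell,\qquad k=0,\dots,2n-1.
$$

They lie within $256n^2\ell$ of $z$, so they all satisfy the first condition in (2.4).

Suppose that a candidate $z'$ and an earlier point $z_j$ violate the second condition, that is, $|z'-z_j|<4n\max(\ell,\ell_j)$. Then $1+|z'|$ and $1+|z_j|$ agree within a factor $2$. Hence $\ell_j\le16\ell$ and $|z'-z_j|<64n\ell$. Each earlier point therefore excludes at most one candidate, and there are fewer than $2n$ earlier points. ∎

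For the rest of this section, $m$ is gridded and

$$
u\Big(n^4+\max_{j\le n}|z_j|\Big)\le c_0. \tag{2.5}
$$

Put $\Lambda=10^4n^2$, and let $\mathcal R$ be the union of the dyadic unit squares at distance at most $2\Lambda$ from a pole. By (2.5), we have $u(1+|z|)\le2^{-20}$ on $\mathcal R$. In particular, every $P_j$ that meets $\mathcal R$ has side less than $1$.

Starting from the unit squares of $\mathcal R$, we split a square $Q$ into four if it is not one of the $P_j$ and the computed value of $\ell_Q\rho(c_Q)$ exceeds $1/2$. The rule is applied recursively. The squares that are not split are called *cells*.

**Lemma 2.5.** *The splitting terminates, and the following statements hold.*

1. *Every $P_j\subset\mathcal R$ is a cell, and no other cell contains any of the points $z_k$. For every cell $Q$, we have $\ell_Q\rho\le3$ on $\partial Q$.*
2. *If a generated square $Q$ has $\ell_Q<1$, then $\ell_Q\rho>1/8$ on $Q$. At most $1024\pi n^2$ squares of any one such side are generated.*
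3. *Every generated square satisfies $\ell_Q\ge2^9u(1+|z|)$ for $z\in Q$. Thus its points with coordinates in $(\ell_Q/16)\mathbb Z$ are floating point numbers.*
4. *The sides of two touching cells differ by a factor of at most $24$. On the boundary of a cell, $|\phi|$ varies by a factor of at most $e^8$.*

*Proof.* When $c_Q$ is a floating point number, $\rho(c_Q)$ is computed with relative error $O(nu)$. A split square then has $\ell_Q\rho(c_Q)>1/3$, and a cell other than the $P_j$ has $\ell_Q\rho(c_Q)<2/3$.

We prove points 2 and 3 by induction on the generation. Point 3 holds for the unit squares. Suppose that $Q$ has a parent with center $c$. By Lemma 2.2, for $z\in Q$,

$$
1/\rho(z)\le1/\rho(c)+\sqrt2\,\ell_Q<8\ell_Q.
$$

The area bound of Lemma 2.2, with $M<2n$ and $t=1/(8\ell_Q)$, gives the count in point 2.

No $P_k$ is ever split, so a point $z\in\partial Q$ is not interior to any $P_k$. Let $z_j$ be the point nearest to $z$, at distance $t\ge\ell_j/2$. All the other points are at distance at least $\max(t,2n\ell_j)$ from $z$. Hence $\rho(z)\le\min(3/\ell_j,\,2n/t)$. With point 2, this gives $\ell_j\le24\ell_Q$ and $t\le16n\ell_Q$, so

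$$
u(1+|z|)\le2^{-14}\ell_j+ut\le2^{-9}\ell_Q.
$$

This proves point 3, and termination follows.

If $Q$ is a cell other than the $P_j$, then $1/\rho>(3/2-1/\sqrt2)\ell_Q>\ell_Q/2$ on $Q$. So $Q$ contains no $z_k$, and by (2.4) the cell containing $z_j$ must be $P_j$. On $\partial P_j$ we have $\ell_j\rho\le2+2n/(3n)<3$. This proves point 1.

At a common point of two cells, points 1 and 2 bound the ratio of the sides by $24$. Finally, $|\phi'/\phi|\le1+\rho\le4/\ell_Q$ on $\partial Q$, and any two points of $\partial Q$ are joined by a boundary arc of length at most $2\ell_Q$. ∎

### 2.3. Selection of the contour

Define the *weight* and the *height* of a cell by

$$
w(Q)=\ell_Q^{1/2},\qquad H(Q)=\ell_Q^{1/2}|\phi(v_Q)|.
$$

The weight of a set of cells is the sum of their weights. The square root makes the sums over all scales converge, which keeps factors $\log(1/u)$ out of the error bound.

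**Algorithm 2.6 (contour).**

1. Set $\Omega_0=\{P_1,\dots,P_n\}$.
2. For $k=0,1,\dots$, as long as $w(\Omega_k)\le\Lambda$: among the cells outside $\Omega_k$ that touch a cell of $\Omega_k$, choose one of greatest height, call it $Q_k$, and set $\Omega_{k+1}=\Omega_k\cup\{Q_k\}$.
3. Choose an index $k$ that minimizes $H(Q_k)$. Return the positively oriented boundary $\Gamma$ of the union of the cells in $\Omega_k$.

Cells are generated only when they are needed. By Lemma 2.5, the algorithm handles $O(n^2\log(1/u))$ squares. By (2.5), the computed weights and heights are correct to within one percent.

Each cell of $\Omega_k$ is linked to a pole by a chain of cells whose diameters sum to at most $\sqrt2\,w(\Omega_k)$. The process therefore stays in the interior of $\mathcal R$. The contour $\Gamma$ may have several components. It winds once around each pole, so $J=\frac1{2\pi\mathrm i}\int_\Gamma\phi\,dz$. It consists of *edges* $Q\cap Q'$ with $Q\in\Omega_k$ and $Q'\notin\Omega_k$, and each edge is a full side of the smaller of the two cells.

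**Theorem 2.7.** *Let $m$ be gridded and satisfy (2.5). For each $\ell=1,1/2,1/4,\dots$, the contour $\Gamma$ has $O(n^2)$ edges of length $\ell$, and on each of them*

$$
|\phi|\lesssim n^2s\,\ell^{-1/2}. \tag{2.6}
$$

*In particular, $\int_\Gamma|\phi|\,|dz|\lesssim n^4s$.*

*Proof.* Let $\tau=\min_kH(Q_k)$. We first show that $\tau\lesssim n^2s$. By (2.2) and Lemma 2.5, every cell satisfies

$$
\int_{\partial Q}|g'|\,|dz|\le\frac{12e^8s}{|\phi(v_Q)|}. \tag{2.7}
$$

For $Q=Q_k$, the right-hand side is at most $12e^8s\,w(Q_k)/\tau$.

Suppose that a pole cell $P_j$ touches some $Q_k$. Then $|\phi(v_{P_j})|\gtrsim|\phi(v_{Q_k})|\ge\tau$, so by (2.7) the oscillation of $g$ on $\partial P_j$ is $O(s/\tau)$. The function $g$ is analytic on $P_j$ and vanishes at $z_j$. Applying the maximum principle to $g-g(z)$, for fixed $z\in\partial P_j$, gives $|g(z)|\lesssim s/\tau$.

Each $Q_k$ touches a pole cell or an earlier $Q_l$. It is therefore linked to a pole cell by a chain of distinct cells $Q_l$, of total weight at most $2\Lambda$. Summing (2.7) along the chain gives

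$$
|g(v_{Q_k})|\le Cn^2s/\tau\qquad\text{for all }k,
$$

with an absolute constant $C\ge1$.

Assume that $\tau>2Cn^2s$. At each $v_{Q_k}$ we then have $|g|<1/2$, and so

$$
|r|=|\phi|\,|1-g|>\tau/2>s.
$$

By (2.3), $\rho_*(v_{Q_k})>1/2$. If $Q_k$ is a unit square, Lemma 2.2 shows that $\rho_*>1/4$ throughout $Q_k$. By the area bound there are at most $576\pi n^2$ such squares. The smaller cells, including the pole cells, are counted in Lemma 2.5. The total weight of all the cells selected is thus at most

$$
576\pi n^2+1024\pi n^2\sum_{k\ge1}2^{-k/2}<9600\,n^2.
$$

But step 2 stops only when the computed weight exceeds $10^4n^2$. This contradiction shows that $\tau\le2Cn^2s$.

For the index chosen in step 3, every cell $Q'\notin\Omega_k$ that touches $\Omega_k$ has $H(Q')\lesssim\tau$. An edge of length $\ell$ lies on the boundary of such a cell, with $\ell_{Q'}\ge\ell$. Hence $|\phi|\lesssim\tau\ell^{-1/2}$ on the edge, which is (2.6).

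An edge of length $\ell<1$ is a side of one of the $O(n^2)$ cells of that size. An edge of length $1$ is a side of one of the $O(\Lambda)$ unit cells in $\Omega_k$. Summing (2.6) over the edges gives the bound on the integral. ∎

### 2.4. Quadrature

Divide each edge into 16 equal pieces. Let $[v,v+\delta]$ be a piece, and put $\theta_j=\delta/(v-z_j)$. By Lemma 2.5, $v$ and $\delta$ are floating point numbers and

$$
|\delta|+\sum_j|\theta_j|\le1/4. \tag{2.8}
$$

We use the expansion

$$
\int_v^{v+\delta}\phi\,dz=\delta\,\phi(v)\sum_{k\ge0}\frac{a_k}{k+1},\qquad\sum_{k\ge0}a_kt^k=e^{\delta t}\prod_{j=1}^N(1+\theta_jt)^{\mu_j}. \tag{2.9}
$$

Start with $a_k^{(0)}=\delta^k/k!$, put $a_{-1}^{(j)}=0$, and compute $a_k=a_k^{(N)}$ from

$$
a_k^{(j)}=\begin{cases}a_k^{(j-1)}+\theta_ja_{k-1}^{(j-1)},&\mu_j=1,\\[2pt]a_k^{(j-1)}-\theta_ja_{k-1}^{(j)},&\mu_j=-1.\end{cases} \tag{2.10}
$$

Truncate the series at $k=\log_2(1/u)$ and sum it from the last term to the first. Evaluate $\phi(v)$ from its factored form. Finally, add the integrals over the pieces in order of increasing length and divide by $2\pi\mathrm i$. Call the result $\widehat J$.

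**Theorem 2.8.** *Let $m$ be gridded and satisfy (2.5). Then $\widehat J$ is computed in $O(n^3\log^2(1/u))$ flops, and*

$$
|\widehat J-J(m)|\lesssim n^6us.
$$

*Proof.* The recurrence (2.10) expresses $a_k$ as a sum of monomials in $\delta$ and the $\theta_j$. The sum of their moduli is at most the coefficient of $t^k$ in $e^{|\delta|t}\prod_j(1-|\theta_j|t)^{-1}$. By (2.8), this coefficient is at most $4^{-k}$.

In floating point arithmetic each monomial acquires $O(n+k)$ factors $1+O(u)$, including those from summing the series. The error in the series in (2.9), including truncation, is therefore

$$
O\Big(u+u\sum_k(n+k)4^{-k}\Big)=O(nu).
$$

The relative error in $\phi(v)$ is also $O(nu)$. So the integral over a piece has modulus $O(|\delta\phi(v)|)$ and is computed with error $O(nu|\delta\phi(v)|)$.

By Theorem 2.7, the edges of length $2^{-k}$ give $O(n^2)$ pieces, each with $|\delta\phi(v)|\lesssim n^2s2^{-k/2}$. Because short pieces are added first, each of these takes part in $O(n^2(k+1))$ additions. Here $k\le\log_2(1/u)$, so $n^2(k+1)u$ is small by (2.5). The total error is at most a constant times

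$$
\sum_{k\ge0}n^2\cdot n^2(k+1)u\cdot n^2s2^{-k/2}\lesssim n^6us.
$$

There are $O(n^2\log(1/u))$ squares and pieces. Each square costs $O(n)$ flops, and each piece costs $O(n\log(1/u))$ flops. ∎

## 3. Backward error analysis

The $i$th entry of $e^Ab$ is $J(m)$ for

$$
m(z)=e_i^T(zI-A)^{-1}b=\frac{e_i^T\operatorname{adj}(zI-A)\,b}{\det(zI-A)}.
$$

We will factor the numerator and the denominator separately. The resulting quotient need not come from the resolvent of any one matrix near $A$. We show that it is an average of resolvents of such matrices, with bounded weights.

### 3.1. Different backward errors in the numerator and denominator

Let $dW$ be the Haar probability measure on the group $SU(k)$ of unitary matrices with determinant $1$.

**Lemma 3.1.** *For $X\in\mathbb C^{k\times k}$,*

$$
\int_{SU(k)}(WX)^k\,dW=\frac{(-1)^{k-1}}k\det(X)\,I_k.
$$

*Proof.* Call the left-hand side $F(X)$. It is a homogeneous polynomial of degree $k$ in the entries of $X$, and $F(W_0X)=F(X)$ for $W_0\in SU(k)$. A unitary $X$ has the form $e^{\mathrm i\theta}W_0$, so $F(X)=e^{\mathrm ik\theta}F(I)=\det(X)F(I)$. A polynomial identity that holds for all unitary matrices holds for all complex matrices.

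The matrix $F(I)$ commutes with $SU(k)$, so it is a multiple of $I$. By the Murnaghan–Nakayama rule [16, sect. 7.17],

$$
\operatorname{tr}W^k=\sum_{j=0}^{k-1}(-1)^j\chi_j(W),
$$

where $\chi_j$ is the irreducible character belonging to the partition $(k-j,1^j)$. Only $\chi_{k-1}=\det$ is trivial on $SU(k)$, and the others integrate to zero. Hence $\operatorname{tr}F(I)=(-1)^{k-1}$. ∎

**Theorem 3.2.** *Let $A,A_1,A_2\in\mathbb C^{n\times n}$ satisfy $\|A_1-A\|\le\delta$ and $\|A_2-A\|\le\delta$, where $\delta>0$. Let $x,y\in\mathbb C^n$ with $\|y\|=1$. There is a measure $\nu$ on the ball $\{\Delta:\|\Delta\|\le9n\delta\}$, with values in $\mathbb C^{1\times n}$, such that*

$$
\int d\nu=y^*,\qquad\int\|d\nu\|\le4,
$$

*and, for all $|z|>\|A\|+9n\delta$,*

$$
\frac{y^*\operatorname{adj}(zI-A_1)\,x}{\det(zI-A_2)}=\int d\nu(\Delta)\,(zI-A-\Delta)^{-1}x. \tag{3.1}
$$

*Proof.* We may assume that $\|x\|=1$. Put $R=(zI-A_2)^{-1}$, and let $A_2-A_1=U\Sigma V^*$ be a singular value decomposition. Its singular values satisfy $\sigma_j\le2\delta$. The left-hand side of (3.1) is the coefficient of $t$ in

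$$
\frac{\det(zI-A_1+txy^*)}{\det(zI-A_2)}=\det\Big(I_{n+1}+\operatorname{diag}(\Sigma,t)\,[V,\,y]^*R\,[U,\,x]\Big).
$$

Expanding in principal minors shows that this coefficient is

$$
\sum_{K\subset\{1,\dots,n\}}\Big(\prod_{j\in K}\sigma_j\Big)\det(Y_K^*RX_K),\qquad X_K=[U_K,\,x],\quad Y_K=[V_K,\,y], \tag{3.2}
$$

where $U_K$ and $V_K$ consist of the columns indexed by $K$. Both $X_K$ and $Y_K$ have norm at most $\sqrt2$.

The term with $K=\emptyset$ is $y^*Rx$. It is represented by a point mass $y^*$ at $\Delta=A_2-A$.

Now let $|K|=k\ge1$. Apply Lemma 3.1 in dimension $k+1$ and take the last diagonal entry. This gives

$$
\det(Y_K^*RX_K)=(-1)^k(k+1)\int_{SU(k+1)}e_{k+1}^TWY_K^*\,R(F_WR)^kx\,dW,
$$

where $F_W=X_KWY_K^*$ has norm at most $2$. Put $t_0=4n\delta$. For $|t|\le t_0$ we have $\|A_2+tF_W-A\|\le9n\delta$, so $(zI-A_2-tF_W)^{-1}$ is analytic in $t$ there. Its $k$th Taylor coefficient is

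$$
R(F_WR)^k=\frac1{2\pi t_0^k}\int_0^{2\pi}e^{-\mathrm ik\theta}\big(zI-A_2-t_0e^{\mathrm i\theta}F_W\big)^{-1}d\theta.
$$

Thus the term indexed by $K$ in (3.2) has the form of the right-hand side of (3.1), with a measure that does not depend on $z$. That measure has total mass zero, because of the factor $e^{-\mathrm ik\theta}$. Its total variation is at most

$$
\sqrt2\,(k+1)(2\delta/t_0)^k\le\sqrt2\,n^{-k}.
$$

Let $\nu$ be the sum of all these measures. Its total mass is $y^*$, and its total variation is at most $\sqrt2(1+1/n)^n<4$. ∎

**Definition 3.3.** A rational function is an *$\eta$-model* for $(A,b,i)$ if it equals

$$
\frac{e_i^T\operatorname{adj}(zI-A_1)\,\widetilde b}{\det(zI-A_2)}
$$

for some $A_1,A_2,\widetilde b$ with $\|A_1-A\|\le\eta\langle A\rangle$, $\|A_2-A\|\le\eta\langle A\rangle$, and $\|\widetilde b-b\|\le\eta\|b\|$.

**Corollary 3.4.** *Let $\eta\le1$, let $m_1$ be an $\eta$-model for $(A,b,i)$, and let $m_2$ be an $\eta$-model for $(B^T,c,j)$. Then*

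$$
|J(m_1)-e_i^Te^Ab|\le4\,\omega(A,b;9n\eta), \tag{3.3}
$$

$$
|J(m_1m_2)-e_i^T\mathcal D_{\exp}(A,B,bc^T)e_j|\le16\,\omega(A,B,bc^T;9(n+d)\eta). \tag{3.4}
$$

*Proof.* Let $\nu_1$ and $\nu_2$ be the measures given by Theorem 3.2. Multiply (3.1) by $e^z$ and integrate over a large circle. Since $\int d\nu_1=e_i^T$,

$$
J(m_1)-e_i^Te^Ab=\int d\nu_1(\Delta)\big(e^{A+\Delta}\widetilde b-e^Ab\big),
$$

which gives (3.3). Transposing the representation of $m_2$ and using (1.1) gives

$$
J(m_1m_2)=\iint d\nu_1(\Delta_1)\,\mathcal D_{\exp}\big(A+\Delta_1,B+\Delta_2^T,\widetilde b\,\widetilde c^{\,T}\big)\,d\nu_2(\Delta_2)^T.
$$

Since $\|\widetilde b\,\widetilde c^{\,T}-bc^T\|\le3\eta\|bc^T\|$, the bound (3.4) follows in the same way. ∎

### 3.2. Computation of the zeros and poles

Let $b\ne0$, and let $G$ be a Householder reflector with $Gb=\gamma e_1$, formed with the usual choice of sign. Write $M^{(i)}$ for the matrix $M$ with its first row and $i$th column deleted. Since $\det G=-1$, every $M\in\mathbb C^{n\times n}$ satisfies

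$$
e_i^T\operatorname{adj}(M)\,b=-\gamma\,e_i^T\operatorname{adj}(GM)e_1=(-1)^i\gamma\det\big((GM)^{(i)}\big). \tag{3.5}
$$

With $M=zI-A$, this leads to the following procedure.

**Algorithm 3.5 (factored form for $(A,b,i)$).**

1. Compute a Schur form of $A$. Take its diagonal entries as the poles.
2. Compute $G$, $\gamma$, and a generalized Schur form of $M_0=(GA)^{(i)}$ and $M_1=G^{(i)}$. Let $\alpha_k$ and $\beta_k$ be the diagonal entries of $T_0$ and $T_1$.
3. Take the numbers $\alpha_k/\beta_k$ with $\beta_k\ne0$ as the zeros.
4. Compute $\det U$ and $\det V$ by Householder QR factorization of the computed transformations from step 2, and set

$$
\kappa=(-1)^i\gamma\,\det U\,\overline{\det V}\prod_{\beta_k\ne0}\beta_k\prod_{\beta_k=0}(-\alpha_k).
$$

The pencil in step 2 may be singular, and its eigenvalues may be arbitrarily ill conditioned. We use only its backward error.

**Lemma 3.6.** *There is a polynomial $p_0$ with the following property. Let $\theta\ge u$ and $\eta=p_0(n)\theta\le1$. In the computed output of Algorithm 3.5, move each zero or pole $z_j$ by at most $\theta(1+|z_j|)$, and change $\kappa$ by at most $\theta|\kappa|$. The resulting rational function is an $\eta$-model for $(A,b,i)$.*

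*Proof.* Call a quantity *small* if its norm is at most $\theta$ times a polynomial in $n$.

The computed triangular matrix in step 1 is exactly unitarily similar to $A+\Delta A$, with $\Delta A/\langle A\rangle$ small. Replace its diagonal entries by the moved poles and transform back. This gives a matrix $A_2$ with those poles as its eigenvalues, and $(A_2-A)/\langle A\rangle$ is small.

For $\beta_k\ne0$, let $\zeta_k$ be the moved zero, and replace the diagonal entry $\alpha_k$ of $T_0$ by $\beta_k\zeta_k$. The change is

$$
|\beta_k\zeta_k-\alpha_k|\lesssim\theta(|\alpha_k|+|\beta_k|)\lesssim\theta\langle A\rangle,
$$

however large $\zeta_k$ may be.

The standard bounds for Householder transformations and matrix products [11, Chs. 3, 19] show that $G$, $GA$, and $\gamma$ are computed with small normwise relative errors. The same holds for $\det U$ and $\det V$, because these matrices are unitary. Combine these errors with those in (A2) and with the change in $T_0$, and restore the deleted row and column. The numerator $\kappa\prod_k(z-\zeta_k)$ then equals

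$$
(1+\xi)(-1)^i\gamma\det\Big(\big(z(G+F_1)-(GA+F_0)\big)^{(i)}\Big),
$$

where $\xi$, $F_1$, and $F_0/\langle A\rangle$ are small.

Put $Y=I+G^*F_1$ and $A_1=Y^{-1}(A+G^*F_0)$. Then $z(G+F_1)-(GA+F_0)=GY(zI-A_1)$. By (3.5), the numerator equals

$$
e_i^T\operatorname{adj}(zI-A_1)\,\widetilde b,\qquad\widetilde b=(1+\xi)\det(Y)\,Y^{-1}b.
$$

If $p_0$ is large enough, the condition $\eta\le1$ ensures that $n\|F_1\|\le1/2$. So $Y$ is nonsingular, and $(A_1-A)/\langle A\rangle$ and $(\widetilde b-b)/\|b\|$ are small. ∎

## 4. New and existing algorithms

We first assemble the algorithm and prove Theorem 1.3, and then compare it with earlier work.

### 4.1. New algorithm

To *integrate* a rational function in factored form means the following. Return $0$ if $\kappa=0$. Otherwise grid the function by Lemma 2.4, select a contour by Algorithm 2.6, and return the value $\widehat J$ of section 2.4.

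**Algorithm 4.1.** A zero vector $b$ or $c$ gives the result zero. Otherwise proceed as follows.

1. **$e^Ab$.** For $i=1,\dots,n$, apply Algorithm 3.5 to $(A,b,i)$ and integrate the result to obtain $\widehat x_i$.
2. **$e^A$.** Apply step 1 with $b=e_1,\dots,e_n$.
3. **$\mathcal D_{\exp}(A,B,bc^T)$.** Apply Algorithm 3.5 to $(A,b,i)$ for each $i$ and to $(B^T,c,j)$ for each $j$. For each pair $(i,j)$, multiply the two constants $\kappa$, merge the lists of zeros and of poles, and integrate the product to obtain $\widehat D_{ij}$.
4. **$\mathcal D_{\exp}(A,B,E)$.** Apply step 3 with $b=Ee_l$ and $c=e_l$ for $l=1,\dots,d$, and add the results.

*Proof of Theorem 1.3.* We take $p$ large enough that the hypotheses of the theorem imply (2.5) and the smallness conditions of Lemmas 2.4 and 3.6.

Consider the $i$th entry in step 1, and let $m$ be the gridded function. By Lemmas 2.4 and 3.6, $m$ is an $\eta$-model for $(A,b,i)$ with $\eta=O(n^2p_0(n)u)$. We choose the constant in $\eta$ so that this remains true when any one zero or pole is moved by a further complex number of modulus at most $u$. By (3.3),

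$$
|J(\widetilde m)-e_i^Te^Ab|\le\Theta:=4\,\omega(A,b;9n\eta) \tag{4.1}
$$

for $\widetilde m=m$ and for every function $\widetilde m$ obtained by such a move. If $\kappa=0$, then (4.1) already bounds the error of the returned value.

Otherwise, recall that $J$ is entire in each $z_j$. Apply Cauchy's estimate to $J-e_i^Te^Ab$ on the disc of radius $u$ about $z_j$. By (4.1), this gives

$$
s\le\Theta/u.
$$

Theorem 2.8 now yields $|\widehat x_i-J(m)|\lesssim n^6\Theta$. Adding (4.1) and collecting the $n$ entries, we obtain, for an absolute constant $C\ge1$,

$$
\|\widehat x-e^Ab\|\le Cn^7\omega(A,b;9n\eta)\le\omega(A,b;\epsilon_1),\qquad\epsilon_1=9Cn^8\eta.
$$

The last inequality is Lemma 1.2. This proves the second bound in (1.2).

We may assume that $\epsilon_1\le1$. By Lemma 1.2,

$$
\omega(A,e_j;\epsilon_1)\le(1+\epsilon_1)\,\omega(A;\epsilon_1)+\epsilon_1\|e^A\|\le3\,\omega(A;\epsilon_1).
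$$

Hence $\|\widehat X-e^A\|\le3n\,\omega(A;\epsilon_1)\le\omega(A;3n\epsilon_1)$, which is the first bound in (1.2).

In step 3 the product has $n+d$ poles and at most $n+d-2$ zeros, so section 2 applies with $n+d$ in place of $n$. After gridding, and after any further move of one point by at most $u$, the product is $m_1m_2$. Here $m_1$ and $m_2$ are $\eta$-models for $(A,b,i)$ and $(B^T,c,j)$, and $\eta/u$ is bounded by a polynomial in $n+d$. The argument above, with (3.4) in place of (3.3), proves (1.3), say with $\epsilon_2$ in place of $\epsilon$.

In step 4, put $E_l=Ee_le_l^T$ and $\omega_l=\omega(A,B,E_l;\epsilon_2)$. The operator is linear in $E$. The total error, including the rounding errors of the final summation, is therefore at most

$$
\sum_l\omega_l+O\big((n+d)^2u\big)\sum_l\big(\|\mathcal D_{\exp}(A,B,E_l)\|+\omega_l\big).
$$

By Lemma 1.2, $u\|\mathcal D_{\exp}(A,B,E_l)\|\le\omega_l$. The error is thus at most a polynomial multiple of $\max_l\omega_l$, and Lemma 1.2 absorbs this factor into $\epsilon$.

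Finally, each entry of $\widehat x$ needs one generalized Schur form, $O(n^3)$ flops for the rest of Algorithm 3.5 and the gridding, and one application of Theorem 2.8. The Schur form of $A$ is computed once. This gives the stated cost. ∎

### 4.2. Existing algorithms

**Scaling and squaring.** The algorithms in [1], [2], and [3] choose their parameters from bounds on the backward truncation error in exact arithmetic. With rounding errors included, forward stability is known for normal matrices [12, sect. 10.3] and for essentially nonnegative matrices [4]. Güttel and Nakatsukasa [10] analyze the stability of a subdiagonal Padé variant, chiefly for matrices that are normal or close to normal. The general rounding error bounds involve products such as $\|e^{A/2}\|^2$.

**Quadrature of the resolvent.** Contour integral methods, such as those in [17], solve a linear system at each node. Each solve has its own backward error, which leads to a first order bound proportional to $\int_\Gamma|e^z|\,\|(zI-A)^{-1}\|^2|dz|$.

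Neither kind of bound can establish forward stability, even for $n=2$. Take

$$
A=\begin{bmatrix}\mathrm i\theta&\beta\\0&-\mathrm i\theta\end{bmatrix},\qquad\tan\theta=\theta>0,
$$

so that $e^{tA}=\cos(\theta t)I+\theta^{-1}\sin(\theta t)A$. The Fréchet derivative in the direction $E$ is $\int_0^1e^{tA}Ee^{(1-t)A}dt$. In it, the coefficient of $AEA$ is $(\sin\theta-\theta\cos\theta)/(2\theta^3)=0$. Hence $\|L(A)\|=O(\beta)$ as $\beta\to\infty$, whereas $\|e^{A/2}\|^2$ and the resolvent integral grow at least like $\beta^2$. In Algorithm 4.1, all the quadrature points for one entry share the same two backward errors, so cancellation of this kind is preserved.

**Higher precision.** Any accuracy can be obtained with enough extra precision, whether provided or simulated; see [8] and [13] for multiprecision algorithms. Algorithm 4.1 stores every quantity in the working precision. Its only use of exact operations is in placing the zeros, poles, and mesh points.

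**Sources of the ingredients.** Computing the zeros, poles, and gain of a transfer function by eigenvalue methods is classical in control theory [7], [18]. The choice of a contour to reduce cancellation in a Cauchy integral was studied by Bornemann [5]. The closest precedent for Algorithm 2.6 is the work of Bornemann and Wechslberger [6]. They select contours for high order derivatives by a shortest path search on a grid, and leave rigorous bounds on the resulting cancellation for future work. The growth rule in Algorithm 2.6 is that of Prim's algorithm, and Lemma 3.1 follows from classical character theory. We have not seen the identity (2.2), the bound of Theorem 2.7, or the representation in Theorem 3.2 elsewhere.

## 5. Concluding remarks

Given backward stable Schur and generalized Schur forms, and barring overflow and underflow, $e^A$ and $e^Ab$ can be computed forward stably in the working precision whenever $p(n)u\langle A\rangle\le1$. Under the corresponding condition on $A$ and $B$, the same is true of $\mathcal D_{\exp}(A,B,bc^T)$. No condition on the separation of the eigenvalues, the conditioning of the eigenvectors, or the transient growth of $e^{tA}$ is needed.

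We have not tried to minimize the degree of $p$ or the constants, and those produced by the proof are far too large to give useful guarantees in double precision. The algorithm has not been implemented, and it is much more expensive than scaling and squaring.

Three questions remain open. The first is whether (1.2) can be achieved in $O(n^3)$ flops, up to logarithmic factors. The second is whether (1.3) holds for $E$ of arbitrary rank, which would cover the Fréchet derivative in an arbitrary direction with independent perturbations of its two diagonal blocks. The third concerns other functions. Theorem 3.2 does not involve the exponential, and the proof of (2.2) rests on the fact that $\phi'/\phi$ is rational. This suggests that a similar approach may apply to matrix powers and roots.
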